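# A sharp moment threshold and optimal convergence rates for adaptive indicator model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive indicator model selection (IMS) is a sampler for Bayesian variable selection that learns its pseudo-priors from its own output. Its convergence theorem assumes a compactly supported posterior and bounded parameters, and gives no rate. We determine how far this theorem can be improved for the version with Gaussian pseudo-priors, unconstrained running averages and exact draws of the coefficients within each model. The number of covariates is fixed, and the posterior densities are continuous and positive. If the posterior has a finite moment of order $\alpha>2/3$, the total variation error after $n$ iterations is at most $n^{-r(\alpha)+o(1)}$, where $r(\alpha)=\min\{3\alpha/2-1,\ 3/2-1/\alpha,\ 1\}$. Regression examples show that this worst-case exponent is optimal for every such $\alpha$, and that the threshold $2/3$ cannot be lowered. In a logistic regression with a log-Pareto prior, the algorithm almost surely ends up including a covariate forever, however small its posterior inclusion probability is.

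*Keywords:* Indicator model selection; Adaptive Markov chain Monte Carlo; Pseudo-prior; Convergence rate; Heavy tails

## 1. Introduction

Bayesian variable selection measures the importance of a covariate by its posterior inclusion probability, which is usually computed by Markov chain Monte Carlo (MCMC). Indicator model selection (IMS; Dellaportas, Forster, & Ntzoufras, 2002; Kuo & Mallick, 1998) assigns a pseudo-prior to each excluded coefficient, so that the sampler runs in a space of fixed dimension. The pseudo-priors do not change the target, but they control how often the sampler moves between models.

Araki, Ikeda, and Akaho (2015) introduced the adaptive IMS, which fits each pseudo-prior to the running mean and variance of its coefficient. Using a theorem of Araki and Ikeda (2013), they proved ergodicity when the posterior has compact support and the learned parameters stay in a bounded set, with variances bounded away from zero. It is natural to ask whether these restrictions are needed, and how fast the algorithm converges.

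The general theory gives partial answers. Diminishing adaptation and tight mixing times imply ergodicity (Roberts & Rosenthal, 2007). Under uniform mixing conditions, learning coefficients of order $1/n$ give an error of at most $1/n$ up to logarithms (Atchadé & Rosenthal, 2005). Atchadé and Fort (2010) treat subgeometric kernels under uniform drift conditions. Saksman and Vihola (2010) and Fort, Moulines, and Priouret (2011) allow the kernels to deteriorate slowly, and thereby handle the adaptive Metropolis algorithm for targets with super-exponential tails. On the negative side, Roberts and Rosenthal (2007) and Łatuszyński, Roberts, and Rosenthal (2013) construct adaptation rules that destroy ergodicity, and Brown and Rosenthal (2024) give subgeometric lower bounds on convergence rates. These results do not locate the point at which ordinary moment learning fails.

In this paper we locate that point for the adaptive IMS with Gaussian pseudo-priors and exact coefficient draws. For continuous positive posterior densities and any fixed number of covariates, a moment of order greater than $2/3$ suffices for ergodicity. Thus the algorithm can converge even when the mean and the variance that it tries to learn do not exist. No moment of order less than $2/3$ suffices. We also find the optimal worst-case exponent of the error above the threshold. Every IMS with fixed parameters is uniformly ergodic in our setting, so the lower bounds are caused by the adaptation alone.

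Sections 2 and 3 define the algorithms. Section 4 states the convergence theorem, Section 5 gives the matching examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Indicator model selection

We identify a model $\gamma\in\Gamma=\{0,1\}^p$ with its set of included covariates. The coefficients are $\theta_j=\gamma_j\beta_j$. Let $\Pi$ be the posterior of $(\gamma,\theta)$, with density $f(\gamma,\beta_\gamma)$ and model probabilities $\pi(\gamma)=\int f(\gamma,\beta_\gamma)\,d\beta_\gamma$. Write $\pi_j=\Pi(\gamma_j=1)$. Throughout we assume the following.

**(A)** For every $\gamma$, the function $f(\gamma,\cdot)$ is continuous and positive on $\mathbb R^\gamma$. For the empty model it is a positive number.

Given pseudo-priors $g_j=N(\mu_j,\sigma_j^2)$ with parameters $\lambda$, the extended target on $\Gamma\times\mathbb R^p$ is

$$w_\lambda(\gamma,\beta)=f(\gamma,\beta_\gamma)\prod_{j\notin\gamma}g_j(\beta_j).\tag{1}$$

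The IMS draws $\beta$ from its conditional distribution given $\gamma$, and then applies Gibbs updates to $\gamma_1,\dots,\gamma_p$ in order. Let $P_\lambda$ be the resulting transition matrix on $\Gamma$. All its entries are positive, and its stationary distribution is $\pi$.

## 3. Adaptive indicator model selection

We add a counter $k_j$ to the parameters of each pseudo-prior. The initial model $\gamma_1$, the initial means and the positive initial variances are arbitrary. Each counter starts at a fixed $m\ge1$. From now on the subscripts $t$ and $n$ denote time.

**Algorithm 1.** For $t=1,2,\dots$, given $(\gamma_t,\lambda_t)$:

1. (*Coefficient step*) Draw $\beta$ from the density proportional to $w_{\lambda_t}(\gamma_t,\cdot)$, and put $\theta_{t,j}=\gamma_{t,j}\beta_j$.
2. (*Learning step*) Obtain $\lambda_{t+1}$ by making, for each $j\in\gamma_t$, the simultaneous replacements
$$\mu_j\leftarrow\mu_j+\frac{\beta_j-\mu_j}{k_j+1},\qquad \sigma_j^2\leftarrow\sigma_j^2+\frac{(\beta_j-\mu_j)^2-\sigma_j^2}{k_j+1},\qquad k_j\leftarrow k_j+1.\tag{2}$$
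3. (*Indicator step*) Obtain $\gamma_{t+1}$ from $\gamma_t$ by one Gibbs sweep for $w_{\lambda_{t+1}}(\cdot,\beta)$.

With $m=50$, this is the algorithm of Araki et al. (2015) with the learning coefficients of their Table 1, started just after its first indicator step. We take the exact coefficient step, which they use for conditionally conjugate models, in place of the random walk Metropolis step. This isolates the effect of learning the pseudo-priors.

## 4. Convergence theorem

Because the coefficient step is exact, the total variation error is

$$\Delta_n=\|\mathcal L(\gamma_n,\theta_n)-\Pi\|=\|\mathcal L(\gamma_n)-\pi\|.$$

The algorithm is *ergodic* if $\Delta_n\to0$ for all initial values. Define

$$r(\alpha)=\begin{cases}3\alpha/2-1,&2/3\le\alpha\le1,\\ 3/2-1/\alpha,&1\le\alpha\le2,\\ 1,&\alpha\ge2.\end{cases}$$

**Theorem 1.** *Assume (A) and $E_\Pi\|\theta\|^\alpha<\infty$ for some $\alpha>2/3$. Then Algorithm 1 is ergodic, and $\Delta_n\le n^{-r(\alpha)+o(1)}$.*

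**Proof.** See Appendix B. □

The threshold has a simple informal explanation. The largest of $n$ draws can have size $n^{1/\alpha}$, which raises a learned standard deviation to $\sigma\approx n^{1/\alpha-1/2}$. The indicator may then need about $\sigma$ iterations to change. This waiting time is comparable to the whole run when $\alpha=2/3$.

The usual coupling with a frozen chain accumulates an error of order $\sigma^2/n$ over such a period, which is too large when $\alpha\le1$. We obtain $\sigma/n$ by measuring changes of transition probabilities in relative terms. The underlying idea, that finite chains are insensitive to small relative perturbations, is known for stationary distributions (O'Cinneide, 1993). Here it is needed at a fixed time and for perturbations that depend on the history.

## 5. Lower bounds

### 5.1. Normal linear regression model

The exponent cannot exceed one, even when the pseudo-prior family contains the exact coefficient posteriors.

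**Theorem 2.** *Consider a normal linear regression with known noise variance, orthogonal covariates, independent Gaussian coefficient priors and independent nondegenerate Bernoulli priors on the indicators. Then Algorithm 1 satisfies*

$$P(\gamma_{n,j}=1)=\pi_j-\frac{2\pi_j(1-\pi_j)}{n}+o(1/n),\qquad j=1,\dots,p.$$

**Proof.** See Appendix C. □

To first order, the algorithm therefore samples from the distribution proportional to $\pi(\gamma)e^{-2|\gamma|/n}$. The indicator step evaluates a pseudo-prior at the point to which it has just been fitted. This is the overfitting behind the criterion of Akaike (1974), and the constant 2 counts the learned parameters.

### 5.2. Logistic regression model

Take one covariate and the single observation $x=y=1$, so that the likelihood is $(1+e^{-\theta})^{-1}$. Let the coefficient prior $f_0$ be symmetric, continuous and positive. Both models have marginal likelihood $1/2$, so $\pi_1$ equals the prior inclusion probability. Given inclusion, the coefficient has posterior density

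$$\phi(b)=\frac{2f_0(b)}{1+e^{-b}}.\tag{3}$$

Condition (A) holds, and $|b|$ has the same distribution under $\phi$ and $f_0$.

**Theorem 3.** *Fix any $\pi_1\in(0,1)$ and any initial values of Algorithm 1 in this model.*

*(a) For each $\alpha\in[2/3,2)$, there is a scale mixture of normals $f_0$ with $E_\Pi|\theta|^\alpha<\infty$ such that, for every $r'>r(\alpha)$,*
$$P(\gamma_n=1)-\pi_1>n^{-r'}\quad\text{for infinitely many }n.$$

*(b) There is a scale mixture of normals $f_0$ with $E_\Pi|\theta|^\alpha<\infty$ for all $0<\alpha<2/3$ such that*
$$\limsup_{n\to\infty}P(\gamma_n=1)=1.$$

*(c) If $f_0(b)\propto(e+|b|)^{-1}\{\log(e+|b|)\}^{-1-\nu}$ with $\nu>0$, then almost surely $\gamma_n=1$ for all sufficiently large $n$.*

**Proof.** See Appendix D. □

Part (a) and Theorem 2 show that $r(\alpha)$ is optimal for every $\alpha>2/3$. Part (b) shows that the threshold is optimal. In part (c), the estimate $n^{-1}\sum_{t\le n}\gamma_t$ converges to one whatever $\pi_1$ is. Such log-Pareto tails are used in robust Bayesian modelling (Desgagné, 2015).

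## 6. Conclusions

For the adaptive IMS with Gaussian pseudo-priors and exact coefficient draws, compactness can be replaced by (A) and a moment of any order above $2/3$, but not by a moment of lower order. The worst-case exponent of the error is $r(\alpha)$. For light tails the obstruction is overfitting, which favours exclusion. For heavy tails it is the inflation of the learned variance, which favours inclusion.

The rates are worst-case statements, and a particular posterior may give faster convergence. We have not decided whether a moment of order exactly $2/3$ implies ergodicity, although Theorem 3(a) excludes a polynomial rate there. The random walk Metropolis coefficient step is not covered by our results.

## Appendix A. Auxiliary lemmas

Let $n$ be large, put $\ell=\log n$, and fix $\epsilon\in(0,1/10)$. The positive constants $c,C$ may depend on $p$, the posterior, the initial values and $\epsilon$. A quantity is *negligible* if it is uniformly $O(n^{-K})$ for every $K$, and $\eta_n$ denotes any such quantity. Except in the algebraic relations (A.1)–(A.4), we assume that $\Pi$ has a finite moment of some positive order.

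Let $\mathcal F_t$ be the history just before coefficient step $t$, and put $Q_t(y)=P(\gamma_{t+1}=y\mid\mathcal F_t)$.

### A.1. The learning rule

Fix a coordinate and omit its index. Let $b_1,b_2,\dots$ be the successive values used in (2). If there are finitely many, append independent draws of this coordinate from the full model. Given its predecessors, each $b_i$ follows a mixture of finitely many fixed densities, namely the marginal posteriors in the models that include this coordinate.

A superscript $(a)$ denotes a parameter after $a$ values. At that stage $k=m+a$, and

$$k\mu=m\mu^{(0)}+\sum_{i\le a}b_i,\qquad k\sigma^2=m(\sigma^{(0)})^2+\sum_{i\le a}(b_i-\mu^{(i-1)})^2.\tag{A.1}$$

Put $V=m(\sigma^{(0)})^2+m(\mu^{(0)}-\mu)^2+\sum_{i\le a}(b_i-\mu)^2$. The $i$th value increases $V$ by $\frac{m+i-1}{m+i}(b_i-\mu^{(i-1)})^2$. Hence

$$V\le k\sigma^2\le2V\le C+2\sum_{i\le a}b_i^2.\tag{A.2}$$

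In particular,

$$k\sigma^2\ge\max\Big\{c,\ (\mu-\mu^{(0)})^2,\ \tfrac12\max_{i\le a}(b_i-\mu^{(0)})^2\Big\}.\tag{A.3}$$

Let $\tilde g(b)$ be the pseudo-prior updated with $b$ and then evaluated at $b$. With $z=(b-\mu)/\sigma$,

$$\tilde g(b)=\frac1{\sqrt{2\pi}\,\sigma}\sqrt{\frac{k+1}{k+z^2}}\exp\Big(-\frac{k^2z^2}{2(k+1)(k+z^2)}\Big).\tag{A.4}$$

If $\ell^5\le k\le n^2$, then

$$\log\frac{\tilde g(b)}{g(b)}=\frac{1+z^4}{2k}+O\Big(\frac{\ell^6}{k^2}\Big)\quad(|z|\le\ell),\qquad \int_{|z|>\ell,\ |b|\le e^{\ell^2}}\tilde g(b)\,db\le\eta_n.\tag{A.5}$$

The first statement is a Taylor expansion. In the second, the integrand is at most $\sqrt{k+1}\,e^{-\ell^2/8}/(\sigma|z|)$, and $|z|\le C\sqrt k\,e^{\ell^2}$ by (A.3).

### A.2. The frozen chain

For $x,y\in\Gamma$, let $x^j=(y_1,\dots,y_j,x_{j+1},\dots,x_p)$, and let $\oplus j$ flip coordinate $j$. For $w\in(0,\infty)^\Gamma$, put

$$F_{xy}(w)=w(x)\prod_{j=1}^p\frac{w(x^j)}{w(x^j)+w(x^j\oplus j)}.$$

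Then

$$\pi(x)P_\lambda(x,y)=\int F_{xy}(w_\lambda(\cdot,\beta))\,d\beta.\tag{A.6}$$

For $x=\gamma_t$ and $\lambda=\lambda_t$, the same formula gives $\pi(x)Q_t(y)$ if $g_j$ is replaced by $\tilde g_j$ in (1) for every $j\in x$.

**Lemma 1.** *The following hold for $P=P_\lambda$, with constants independent of $\lambda$.*

*(i) $P(x,y)|u(y)-u(x)|\le C\|(I-P)u\|_\infty$ for every function $u$.*

*(ii) $\|(I-P)P^t\|_{\infty\to\infty}\le C/(t+1)$.*

*(iii) If $P(x,x\oplus j)\ge1/T$ for all $x,j$, and $\pi\psi=0$, then $\|P^t\psi\|_\infty\le Ce^{-ct/T}\|\psi\|_\infty$.*

**Proof.** (i) Let $T_x$ be the hitting time of $x$. Optional stopping gives $|u(y)-u(x)|\le\|(I-P)u\|_\infty E_yT_x$. The mean return time to $x$ is $1/\pi(x)$, so $P(x,y)E_yT_x\le1/\pi(x)$.

(ii) Let $W(\beta)=\sum_xw_\lambda(x,\beta)$, which is a probability density. We have $F_{xx}\ge W(w_\lambda(x,\cdot)/W)^{p+1}$. Jensen's inequality gives $P(x,x)\ge c_0:=\min_x\pi(x)^p$.

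Write $P=c_0I+(1-c_0)P'$. The stationary flow $\pi(x)P'(x,y)$ is a nonnegative combination of unit flows around simple cycles, including loops. The numerical range of a cyclic shift is the convex hull of its eigenvalues. Thus the numerical range of $P'$ in $L^2(\pi)$ lies in the convex hull $\mathcal H$ of the roots of unity of order at most $2^p$.

Every vertex of $c_0+(1-c_0)\mathcal H$ other than 1 lies in the open unit disc. By convexity, $|1-z|\le C(1-|z|)$ on this polygon, and so $|(1-z)z^t|\le C/(t+1)$ there. Crouzeix (2007) proved that the Hilbert space norm of a polynomial in a matrix is at most 11.08 times the maximum modulus of that polynomial on the numerical range. This gives (ii), since the $L^2(\pi)$ and supremum norms are equivalent.

(iii) In $L^2(\pi)$,

$$\|\psi\|^2-\|P\psi\|^2=\sum_x\pi(x)\operatorname{Var}_{P(x,\cdot)}\psi\ge c_0\sum_{x,y}\pi(x)P(x,y)(\psi(y)-\psi(x))^2\ge\frac cT\|\psi\|^2.$$

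Iteration completes the proof. □

### A.3. Relative perturbations

**Lemma 2.** *Let $g_j$ be positive densities and $g'_j$ positive functions. Suppose that $|\log(g'_j/g_j)|\le\delta\le1$ on a set $B_j$, and that $\int_{B_j^c}(g_j+g'_j)\le\eta\le1$. If $w,w'$ are formed from them as in (1), then*

$$\Big|\int F_{xy}(w')-\int F_{xy}(w)\Big|\le C\delta\int F_{xy}(w)+C\eta.$$

**Proof.** Each Gibbs update preserves the measure $w$, so $F_{xy}(w)\le w(x^j)$ for $0\le j\le p$. Logarithmic differentiation now shows that every partial derivative of $F_{xy}$ is at most $2p+1$ in absolute value.

Let $g_j^*$ equal $g'_j$ on $B_j$ and $g_j$ elsewhere, and form $w^*$ accordingly. Then $|\log(F_{xy}(w^*)/F_{xy}(w))|\le p(2p+1)\delta$. Also,

$$\int|F_{xy}(w')-F_{xy}(w^*)|\le C\sum_{x'}\int|w'(x',\beta)-w^*(x',\beta)|\,d\beta\le C\eta.\qquad\square$$

Define the *size* of learning step $t$ by

$$d_t=\sum_{j\in\gamma_t}\min\Big\{1,\frac{1+z_j^2}{k_j}\Big\},\qquad z_j=\frac{\theta_{t,j}-\mu_j}{\sigma_j},$$

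where the parameters are those of $\lambda_t$.

**Lemma 3.** *(i) If $\lambda'$ arises from $\lambda$ by learning steps of total size $D\le2\ell^{-3}$, then*
$$|P_{\lambda'}(x,y)-P_\lambda(x,y)|\le C\ell^2D\,P_\lambda(x,y)+\eta_n.$$

*(ii) If $t\le n$ and $k_j\ge k\ge\ell^5$ for all $j\in\gamma_t$, then*
$$|Q_t(y)-P_{\lambda_t}(\gamma_t,y)|\le C(\ell^4/k)P_{\lambda_t}(\gamma_t,y)+\eta_n.$$

**Proof.** In both cases we use Lemma 2 with $B_j=\{b:|b-\mu_j|\le\ell\sigma_j\}$. For (i), (2) gives $|\log(\sigma'_j/\sigma_j)|\le D$ and $|\mu'_j-\mu_j|\le2D\sigma_j$. So $\delta=C\ell^2D$ is admissible, and both Gaussian tails are negligible.

For (ii), first replace $\tilde g_j$ by $g_j$ on $|b|>e^{\ell^2}$. By the moment assumption, this changes $Q_t$ negligibly. Then apply (A.5). □

### A.4. Regular parameters and occupation times

Put $s(\lambda)=\max\{1,\sigma_1,\dots,\sigma_p\}$ and $s_t=s(\lambda_t)$. Given a compact interval $J$, call $\lambda$ *regular* if

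$$\sigma_j\ge\ell^{-2}\quad\text{and}\quad\operatorname{dist}(\mu_j,J)^2\le\epsilon\ell\sigma_j^2\qquad\text{for all }j.$$

A regular parameter satisfies $|\mu_j|\le C\ell^2\sigma_j$.

**Lemma 4.** *There is an interval $J$, independent of $n$, such that with probability $1-O(n^{-2})$ all the parameters $\lambda_t$, $t\ge1$, are regular. For regular $\lambda$,*

$$P_\lambda(x,x\oplus j)\ge n^{-2\epsilon/3}/s(\lambda).\tag{A.7}$$

**Proof.** Choose $J$ of length at least one, containing the initial means, such that each $b_i$ falls outside $J$ with conditional probability at most $\delta$. More than half of $b_1,\dots,b_a$ fall outside with probability at most $2^a\delta^{a/2}$. For small $\delta$, the sum of these bounds over $a\ge\epsilon\ell/2$ is $O(n^{-2})$. When at least half lie in $J$, (A.2) gives $\operatorname{dist}(\mu,J)^2\le2\sigma^2$. For $a<\epsilon\ell/2$, the required bound follows from (A.3).

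Next choose $\delta'>0$ such that $|b_{2i}-b_{2i-1}|\ge\delta'$ with conditional probability at least $1/2$. Each such pair contributes at least $\delta'^2/2$ to $V$. Outside an event of negligible probability, a Chernoff bound therefore gives $\sigma^2\ge c$ for all $a\ge\ell^2$. For smaller $a$, (A.3) gives $\sigma\ge\ell^{-2}$.

To prove (A.7), take an interval $J_j\subset J$ of length $\ell^{-2}$ containing the point of $J$ nearest to $\mu_j$. On it, $g_j\ge cn^{-3\epsilon/5}/\sigma_j$. Moreover, every $g_i$ is at most $\ell^2$. Put $U=x\cup\{j\}$, and restrict (A.6) to the box where $\beta_j\in J_j$ and $\beta_i\in J$ for $i\in U\setminus\{j\}$. We bound the factors of $F_{x,x\oplus j}$ on this box, using (A).

The product of $w(x)$ and the $j$th factor is at least $c\min(1,g_j)\prod_{i\notin U}g_i$. The factor for $i\in U\setminus\{j\}$ is at least $c\ell^{-2}$. The factor for $i\notin U$ depends only on $\beta_U$ and $\beta_i$. By Jensen's inequality, its integral against $g_i$ is at least $(1+R_i)^{-1}$, where

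$$R_i(\beta_U)=\frac{\int f(x^i\cup\{i\},\beta_{x^i\cup\{i\}})\,d\beta_i}{f(x^i,\beta_{x^i})}.$$

The average of $R_i$ over the box is at most $C\ell^2$. Hence, for a larger $C$, all the $R_i$ are at most $C\ell^2$ on half of the box. Multiplying these bounds gives $P_\lambda(x,x\oplus j)\ge\ell^{-C}n^{-3\epsilon/5}/s(\lambda)$, which implies (A.7). □

Let $\zeta$ be the first time at which $\lambda_t$ is not regular or $s_t>n^{1-2\epsilon}$.

**Lemma 5.** *Outside an event of negligible probability,*
$$\big|\#\{i<t:\gamma_i=x\}-\pi(x)t\big|\le Cn/\ell$$
*for every $x\in\Gamma$ and every $t\le n$ with $t<\zeta$.*

**Proof.** An update multiplies $k\sigma^2$ by $1+z^2/k$, and $\min(1,u)\le2\log(1+u)$ for $u\ge0$. Consequently $\sum_{i<t}d_i\le C\ell$ whenever $t\le n$ and $t<\zeta$. Start a new epoch whenever the total size of the steps in the current epoch exceeds $\ell^{-3}$. There are at most $C\ell^4$ epochs in this period.

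Let $\psi=1_{\{x\}}-\pi(x)$. If $\lambda$ is the parameter at the start of the epoch containing $t$, put

$$u=\sum_{i\ge0}P_\lambda^i\psi,\qquad Y_t=u(\gamma_{t+1})-u(\gamma_t).$$

Then $(I-P_\lambda)u=\psi$, and $\|u\|_\infty\le n^{1-\epsilon}$ by (A.7) and Lemma 1(iii). The $Y_t$ telescope within each epoch, so their partial sums are $O(\ell^4n^{1-\epsilon})$.

There are at most $p\ell^5$ times at which an included coordinate has $k_j<\ell^5$. Whether $t$ is such a time is determined by $\mathcal F_t$. Discarding these times changes the sums by $O(\ell^5n^{1-\epsilon})$. At every other time before $\zeta$, Lemmas 3 and 1(i) give

$$E[Y_t\mid\mathcal F_t]=-\psi(\gamma_t)+O(1/\ell),\qquad E[Y_t^2\mid\mathcal F_t]\le Cn^{1-\epsilon}.$$

By Freedman (1975), a martingale starting at zero, with increments bounded by $K$ and total conditional variance at most $W$, ever exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2W+2Ky)\}$. Apply this to the centred $Y_t$, stopped at $\min(n,\zeta)$, with $K=Cn^{1-\epsilon}$, $W=Cn^{2-\epsilon}$ and $y=n/\ell$. □

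## Appendix B. Proof of Theorem 1

Since $r(\alpha)\to1$ as $\alpha\uparrow2$, it suffices to treat $2/3<\alpha<2$. Write $r=r(\alpha)$.

*Size of the learned variances.* Let $s_*=\max_{t\le n}s_t$. By (A.2), each coordinate satisfies $\sigma^2\le C+2\sum_{i\le n}b_i^2/i$ up to time $n$. Subadditivity of $u\mapsto u^{\alpha/2}$ gives $Es_*^\alpha\le Cn^{1-\alpha/2}$. Hence

$$P(\zeta\le n)\le Cn^{-r+4\epsilon},\qquad E\min(1,s_*/n)\le Cn^{-r}.\tag{B.1}$$

The first bound uses Lemma 4, Markov's inequality and $r\le3\alpha/2-1$. The second uses $\min(1,u)\le u^\alpha$ if $\alpha\le1$, and Jensen's inequality otherwise.

*Size of late learning steps.* For $j\in x$, define $v_{x,j}>0$ by

$$E_\Pi[\min(1,\theta_j^2/v_{x,j})\mid\gamma=x]=\ell^2/n.$$

Put $h=\lceil n/2\rceil$. Let $G\in\mathcal F_h$ be the event that $\zeta>h$, every model is visited at least $cn$ times before $h$, and $\sum_{t<h}\theta_{t,j}^2\ge v_{x,j}$ for all $x$ and $j\in x$.

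The draws at successive visits to $x$ can be taken from an i.i.d. sequence. The sum of $\min(1,\theta_j^2/v_{x,j})$ over its first $\lfloor cn\rfloor$ terms has mean of order $\ell^2$, so it is below one with negligible probability. With Lemma 5, this gives $P(G^c)\le P(\zeta\le n)+\eta_n$.

Suppose that $G$ holds, $h\le t\le n$ and $t<\zeta$. Then $k_j\ge cn$. Also, (A.2) and regularity give

$$v_{x,j}\le\sum_ib_i^2\le2V+2k_j\mu_j^2\le C\ell^4k_j\sigma_j^2.$$

Thus $(1+z_j^2)/k_j\le C\ell^4(1/n+\theta_{t,j}^2/v_{\gamma_t,j})$, and

$$E[d_t\mid\mathcal F_t]\le C\ell^6/n.\tag{B.2}$$

*Choice of a freezing time.* Put $\tau_t=n^\epsilon s_t$ and

$$S=\min\{t\ge h:n-t\le\tau_t\}.$$

On $G$ we have $h<S<n$. Let $A$ be the event that $G$ holds, $S<\zeta$ and $s_S>2s_{S-1}$.

Suppose that $A$ holds and $S=n-i$. By (2), some coordinate at step $S-1$ satisfies $(\theta_{S-1,j}-\mu_j)^2\ge\frac34k_js_S^2$. It follows that $d_{S-1}\ge1$. Since $|\mu_j|\le C\ell^2s_S$, it also follows that $|\theta_{S-1,j}|\ge cn^{1/2-\epsilon}i$. By (B.2) and the moment assumption,

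$$P(A)\le C\sum_{i=1}^n\min\Big\{\frac{\ell^6}n,\ (n^{1/2-\epsilon}i)^{-\alpha}\Big\}\le Cn^{-r+2\epsilon}.\tag{B.3}$$

For $\alpha<1$, the last step sums the second entry. For $\alpha\ge1$, it uses $\min(u,v)\le u^{1-1/\alpha}v^{1/\alpha}$.

On the event $B=(G\cap\{S<\zeta\})\setminus A$, which belongs to $\mathcal F_S$, we have

$$n-S\le\tau_S\le2\tau_{S-1}\le4(n-S).$$

*Comparison with the frozen chain.* Work on $B$. Let $\psi=1_{\{x\}}-\pi(x)$ and $u_t=P_{\lambda_S}^{\,n-t}\psi$. By (A.7) and Lemma 1(iii), $\|u_S\|_\infty$ is negligible.

Let $S'$ be the minimum of $n$, $\zeta$ and the first $t$ with $\sum_{S\le i<t}d_i>\ell^{-3}$. Put $D=\sum_{S\le i<S'}d_i$. By (B.2), $E[D\mid\mathcal F_S]\le C\ell^6\tau_S/n$. For $S\le t<S'$, Lemmas 3, 1(i) and 1(ii) give

$$\begin{aligned}\big|E[u_{t+1}(\gamma_{t+1})-u_t(\gamma_t)\mid\mathcal F_t]\big|&=\Big|\sum_y\{Q_t(y)-P_{\lambda_S}(\gamma_t,y)\}\{u_{t+1}(y)-u_{t+1}(\gamma_t)\}\Big|\\&\le C\,\frac{\ell^2D+\ell^4/n}{n-t}+\eta_n.\end{aligned}$$

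Moreover, $u_{S'}(\gamma_{S'})=\psi(\gamma_n)$ unless $\zeta\le n$ or $D>\ell^{-3}$. Summing over $t$ and applying Markov's inequality to $D$, we obtain

$$|E[\psi(\gamma_n);B]|\le C\ell^9E[\tau_S/n;B]+2P(\zeta\le n)+\eta_n.$$

Finally, $E[\tau_S/n;B]\le n^\epsilon E\min(1,s_*/n)$. Together with (B.1), (B.3) and the bound on $P(G^c)$, this proves $\Delta_n\le Cn^{-r+4\epsilon}$. Since $\epsilon$ is arbitrary, the theorem follows. □

## Appendix C. Proof of Theorem 2

The posterior factorizes, so each coordinate performs Algorithm 1 with $p=1$. After an affine change of the coefficient, its posterior density given inclusion is the standard normal density $\phi$. Direct calculation gives

$$P_\lambda(\gamma,1)=\pi_1+(\gamma-\pi_1)\chi(\lambda),\qquad\chi(\lambda)=\pi_1(1-\pi_1)\int\frac{(\phi-g)^2}{\pi_1\phi+(1-\pi_1)g}.$$

Put $\kappa=(1-\pi_1)/\pi_1$. Then

$$Q_n(1)-\pi_1=(\gamma_n-\pi_1)\chi(\lambda_n)-\gamma_nR_n,\qquad R_n=\int\phi\Big(\frac{\kappa\tilde g}{\phi+\kappa\tilde g}-\frac{\kappa g}{\phi+\kappa g}\Big),\tag{C.1}$$

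where $g$ and $\tilde g$ correspond to $\lambda_n$.

Let $G$ be the event that $\lambda_n$ satisfies $|k-\pi_1n|\le Cn/\ell$ and $|\mu|+|\sigma-1|\le C\ell/\sqrt n$. The $b_i$ are i.i.d. standard normal. Outside an event of negligible probability, the first $n$ of them are bounded by $\ell$, and the partial sums of $b_i$ and $b_i^2-1$ up to $n$ are bounded by $\ell\sqrt n$. In that case $s_*\le C\ell$, $k\sigma^2-V=O(\ell^3)$ and $V=\sum b_i^2-k\mu^2+O(1)$. Lemmas 4 and 5 therefore give $P(G^c)=O(n^{-2})$.

On $G$ we have $\chi(\lambda_n)=O(\ell^2/n)$, and $g/\phi=1+O(\ell^3/\sqrt n)$ on $[-2\ell,2\ell]$. Let $\beta$ be the value drawn at time $n-1$. It was drawn from $\phi$ or from this same $g$, so $P(G,|\beta|>\ell)$ is negligible. Given $\beta$ and $\lambda_n$, the probability of $\gamma_n=1$ is $\phi(\beta)/(\phi(\beta)+\kappa g(\beta))$. Thus

$$E[(\gamma_n-\pi_1)\chi(\lambda_n);G]=O(\ell^5n^{-3/2}),\qquad E[\gamma_n;G]\to\pi_1.$$

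By (A.5), uniformly on $G$,

$$R_n=\frac{\pi_1(1-\pi_1)}{k}\int\frac{1+b^4}{2}\,\phi(b)\,db+o(1/n)=\frac{2(1-\pi_1)+o(1)}n.$$

Taking expectations in (C.1) proves the theorem. □

## Appendix D. Proof of Theorem 3

### D.1. Exclusion periods

The values $b_a$ are now i.i.d. with density (3). Let $T_a$ be the $a$th time at which $\gamma_t=1$. Put $H_0=T_1-1$, which has finite mean, and $H_a=T_{a+1}-T_a-1$. Given the sequence $\mathbf b=(b_a)$, the $H_a$ are independent, and for $a\ge1$ and integers $h\ge0$,

$$P(H_a>h\mid\mathbf b)=\xi_a(1-\rho_a)^h.$$

Here, with $\kappa=(1-\pi_1)/\pi_1$,

$$\xi_a=\frac{\kappa g^{(a)}(b_a)}{\phi(b_a)+\kappa g^{(a)}(b_a)},\qquad\rho_a=P_{\lambda^{(a)}}(0,1)=\int\frac{\phi\,g^{(a)}}{\phi+\kappa g^{(a)}}>0.$$

In particular, each $H_a$ is finite and $E[H_a\mid\mathbf b]=\xi_a/\rho_a$.

For parts (a) and (b), set $n_1=3$ and $n_{i+1}=\lceil\exp(n_i^2)\rceil$, and take

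$$f_0\propto N(0,1)+\sum_{i\ge1}\omega_iN(0,M_i^2).$$

Writing $n=n_i$, $M=M_i$ and $\omega=\omega_i$, we choose the parameters as follows.

| Case | $M$ | $\omega$ |
|---|---|---|
| (a), $\alpha\le1$ | $n^{3/2}$ | $M^{-\alpha}/\ell$ |
| (a), $\alpha>1$ | $n^{1/\alpha}$ | $M^{-\alpha}/\ell$ |
| (b) | $n^{3/2}\ell^5$ | $\ell/n$ |

The stated moment conditions follow from $\sum_i\omega_iM_i^\alpha<\infty$. By (3), $\phi$ is a mixture with the same weights as $f_0$.

Fix a large $i$. Call a draw *large* if it comes from component $i$, which has probability $q\asymp\omega$. Earlier components have scale at most $\ell$, and later ones have negligible total weight. Hence a draw that is not large satisfies $|b_a|\le\ell^2$, except with negligible probability.

Put $N=\lceil n^{1+3\epsilon}\rceil$. Let $\mathcal T_a$ be the event that $\lambda^{(0)},\dots,\lambda^{(a)}$ are regular, $|b_j|\le n^2$ for $j\le a$, and $|b_j|\le\ell^2$ for $j\le\min(a,\ell^5)$. By Lemma 4, $P(\mathcal T_N^c)\le C\ell^6/n$. On $\mathcal T_a$, (A.2) and (A.7) give $1/\rho_a\le n^3$. If $a\le\ell^5$, they give $1/\rho_a\le Cn^\epsilon\ell^2$.

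For $\ell^5<a\le N$, we claim that

$$E[H_a1_{\mathcal T_a}\mid b_1,\dots,b_{a-1}]\le\kappa(1+C\ell^4/a).\tag{D.1}$$

Write $g=g^{(a-1)}$, and let $z$ be the standardized value of $b_a$. If $|z|\le\ell$, then (A.5) and Lemma 3(i) give

$$\xi_a\le(1+C\ell^4/a)\frac{\kappa g(b_a)}{\phi(b_a)+\kappa g(b_a)},\qquad\rho_a\ge(1-C\ell^4/a)\rho_{a-1}.$$

The displayed fraction has mean $\kappa\rho_{a-1}$. The range $|z|>\ell$ contributes negligibly, by $\phi(b_a)\xi_a\le\kappa\tilde g(b_a)$, (A.5) and $1/\rho_a\le n^3$. This proves (D.1).

### D.2. Proof of part (a)

Write $r=r(\alpha)$. We may assume that $r<r'<1$ and $7\epsilon<r'-r$.

Let $A_t=\sum_{j\le t}\gamma_j$, and let $O_t=T_{A_t+1}-t-1\ge0$ be the remaining length of the exclusion period after time $t$. Then

$$t+O_t=H_0+\sum_{a\ge1}1_{\{T_a\le t\}}(1+H_a).$$

The event $\{T_a\le t\}$ is determined by $H_0,\dots,H_{a-1}$. Multiply by $1_{\mathcal T_N}$, take expectations, and use (D.1) and $1+\kappa=1/\pi_1$. For $t\le N$, this gives

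$$EA_t/\pi_1-t\ge E[O_t;\mathcal T_N]-Cn^{3\epsilon}\ell^7.\tag{D.2}$$

It remains to bound the expectation on the right from below. Let $\mathcal E$ be the event that $\mathcal T_N$ and the following conditions hold.

- Exactly one of $b_1,\dots,b_n$ is large. Its index $a_0$ lies in $[n/4,n/2]$, and its value lies in $[M,2M]$.
- The other values are bounded by $\ell^2$, and $\sum_{a\le n,\,a\ne a_0}1/\phi(b_a)\le n\ell^3$.
- At least $cn$ indices $a\in(n/2,n]$ satisfy $|b_a|\le1$.

The first condition has probability at least $cnq$, since $nq\le1$. Given it and $a_0$, the other draws are i.i.d. with density at most $2\phi$. Each then satisfies $E[1_{\{|b_a|\le\ell^2\}}/\phi(b_a)]\le4\ell^2$. By the Markov and Chebyshev inequalities, the last two conditions hold with conditional probability tending to one. As $P(\mathcal T_N^c)=o(nq)$, we get $P(\mathcal E)\ge cnq$.

Put $\bar\sigma=M/\sqrt n$. This is a positive power of $n$, is at most $n$, and satisfies $q\bar\sigma\asymp n^{-r}/\ell$. On $\mathcal E$, for $a_0\le a\le n$, relations (A.1)–(A.3) give $\sigma^{(a)}\asymp\bar\sigma$ and $|\mu^{(a)}|\le C\bar\sigma$. Hence $g^{(a)}\le C/\bar\sigma$ everywhere, and $g^{(a)}\ge c/\bar\sigma$ on $[-1,1]$. Since $\phi$ has mass $O(1/n)$ outside $[-\ell^2,\ell^2]$,

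$$\frac c{\bar\sigma}\le\rho_a\le\frac{C\ell^2}{\bar\sigma},\qquad\xi_a\le\frac C{\bar\sigma\phi(b_a)},\qquad\xi_a\ge\frac c{\bar\sigma}\ \text{ if }|b_a|\le1.$$

For $a<a_0$, (A.7) gives $1/\rho_a\le Cn^\epsilon\ell^2$. Therefore, on $\mathcal E$,

$$E[T_n\mid\mathbf b]\le C(n^{1+\epsilon}\ell^2+\bar\sigma+n\ell^3)\le N/4.$$

Thus $P(T_a\le N/2\mid\mathbf b)\ge1/2$ for all $a\le n$.

Let $L=\lfloor\bar\sigma/\ell^3\rfloor$. For each of the $cn$ indices in the third condition, $P(H_a>L\mid\mathbf b)\ge c/\bar\sigma$, and $H_a$ is conditionally independent of $T_a$. If $T_a\le N/2$ and $H_a>L$, this exclusion period contributes at least $L^2/4$ to $\sum_{t\le N}O_t$. Consequently

$$\sum_{t\le N}E[O_t;\mathcal T_N]\ge c\,(nq)\,n\,L^2/\bar\sigma\ge cn^{2-r}/\ell^7.$$

By (D.2), some $t\le N$ satisfies $EA_t-\pi_1t\ge n^{1-r-4\epsilon}$.

If $P(\gamma_t=1)-\pi_1\le t^{-r'}$ held for all large $t$, we would instead have $EA_t-\pi_1t\le CN^{1-r'}\le Cn^{1-r'+3\epsilon}$. This is a contradiction as $i\to\infty$. □

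### D.3. Proof of part (b)

With probability tending to one as $i\to\infty$, the following hold for $b_1,\dots,b_n$.

- There are between 1 and $\ell^2$ large draws, and all lie in $[M/\ell^2,M\ell]$.
- The first large draw has index $a_0\in[n/\ell^2,n/\sqrt\ell]$.
- The other draws are bounded by $\ell^2$.

For $a=\lceil n/\sqrt\ell\rceil$, Section D.1 gives $E[T_a;\mathcal T_N]\le Cn/\sqrt\ell$. Hence also $T_{a_0}\le n$ with probability tending to one.

On the listed events, (A.3) gives $\sigma^{(a)}\ge cn\ell^3$ for $a_0\le a\le n$. The sum of $\xi_a$ over the draws in this range that are not large is therefore at most

$$\frac C{n\ell^3}\sum_{a\le n}\frac{1_{\{|b_a|\le\ell^2\}}}{\phi(b_a)},$$

which has mean $O(1/\ell)$.

At a large draw, (A.1) and (A.2) give $|\mu^{(a)}|\le CM\ell^5/n$ and $\sigma^{(a)}\le CM\ell^3/\sqrt n$. Thus $g^{(a)}(b_a)\le e^{-\sqrt n}$, whereas $\phi(b_a)\ge c(q/M)e^{-\ell^2/2}$. So $\xi_a$ is negligible.

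It follows that, with probability tending to one, $H_a=0$ for all $a_0\le a\le n$. Then $\gamma_t=1$ throughout $[T_{a_0},T_n]$, and this interval contains $n$. Therefore $P(\gamma_{n_i}=1)\to1$. □

### D.4. Proof of part (c)

Here $P(\log(e+|b_a|)>y)=y^{-\nu}$ for $y\ge1$. Fix $\delta$ with $1/(1+\nu)<\delta<1/\nu$. Then

$$P\Big(\max_{j\le a}\log(e+|b_j|)\le2a^\delta\Big)\le\exp(-2^{-\nu}a^{1-\nu\delta}).$$

By the Borel–Cantelli lemma and (A.3), almost surely $\log\sigma^{(a)}\ge a^\delta$ for all large $a$.

For such $a$, write $\sigma=\sigma^{(a)}$. The conditional probability of $H_{a+1}>0$, given the history before $b_{a+1}$ is drawn, is at most $\int\min(\phi,\kappa\tilde g)$. We cover the real line by four ranges.

1. On $|b|\le\sigma/a^2$, (A.4) gives $\tilde g\le1/\sigma$. The contribution is $O(a^{-2})$.
2. The $\phi$-mass of $\sigma/a^2<|b|\le a\sigma$ is $O(a^{-\delta(1+\nu)}\log a)$.
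3. On $a\sigma<|b|\le\exp(a^{2/\nu})$, (A.3) gives $|b-\mu|\ge|b|/2$ and $z^2\ge k$. Thus $\tilde g(b)\le C\sqrt a\,e^{-a/8}/|b|$, and the contribution is $O(a^{1/2+2/\nu}e^{-a/8})$.
4. The $\phi$-mass of $|b|>\exp(a^{2/\nu})$ is at most $a^{-2}$.

All four bounds are summable in $a$. By the conditional Borel–Cantelli lemma, almost surely only finitely many $H_a$ are positive. Each is finite, so $\gamma_n=1$ for all sufficiently large $n$. □

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, *19*, 716–723.

Araki, T., & Ikeda, K. (2013). Adaptive Markov chain Monte Carlo for auxiliary variable method and its application to parallel tempering. *Neural Networks*, *43*, 33–40.

Araki, T., Ikeda, K., & Akaho, S. (2015). An efficient sampling algorithm with adaptations for Bayesian variable selection. *Neural Networks*, *61*, 22–31.

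Atchadé, Y., & Fort, G. (2010). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, *16*, 116–154.

Atchadé, Y., & Rosenthal, J. S. (2005). On adaptive Markov chain Monte Carlo algorithms. *Bernoulli*, *11*, 815–828.

Brown, A., & Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv preprint.

Crouzeix, M. (2007). Numerical range and functional calculus in Hilbert space. *Journal of Functional Analysis*, *244*, 668–690.

Dellaportas, P., Forster, J. J., & Ntzoufras, I. (2002). On Bayesian model and variable selection using MCMC. *Statistics and Computing*, *12*, 27–36.

Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Annals of Statistics*, *43*, 1568–1595.

Fort, G., Moulines, E., & Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Annals of Statistics*, *39*, 3262–3289.

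Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, *3*, 100–118.

Kuo, L., & Mallick, B. (1998). Variable selection for regression models. *Sankhyā Series B*, *60*, 65–81.

Łatuszyński, K., Roberts, G. O., & Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability*, *23*, 66–98.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, *65*, 109–120.

Roberts, G. O., & Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, *44*, 458–475.

Saksman, E., & Vihola, M. (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Annals of Applied Probability*, *20*, 2178–2203.
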